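# Game Theoretic Request Scheduling When Users Pay Only for the Queues They Use

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the edge computing game of Xiang et al., a user splits its requests among M/M/1 nodes and pays the sum of the delays of a set of queues fixed by the operator. We ask what happens when it pays only for the queues it uses. Costs then become discontinuous, and the original potential fails. For node-independent prices and links that add no delay or constraint, we show that a pure equilibrium nevertheless always exists. The product of the spare capacities, multiplied by (2m−1)!!/m^m for each user that uses m nodes, is a best-response potential. In the same setting, best responses that improve by a factor above 1+ε terminate, in any order, after a number of moves polynomial in the input size and 1/ε. Among smooth, strictly convex delays that fall from infinity to zero as spare capacity grows, only power laws have a potential of this separable form. With M/M/1 links and arbitrary fixed routes, approximate equilibria can fail to exist for every constant factor.**

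***Index Terms*—Edge computing, request scheduling, splittable congestion game, best-response potential, Stackelberg game.**

## I. Introduction

Splitting a request stream over several edge nodes relieves each of them, but exposes the stream to more queues. The model of Xiang, Elias, Martignon, Di Nitto and Niyato [1] contains this trade-off. A user pays the sum of the delays of its queues, unweighted by its traffic, and a queue that carries no traffic causes no latency [1, Eqs. (9), (11)].

Their follower game then removes the trade-off. The queues charged to a user are fixed by the leader, whether or not the user sends anything there [1, Eqs. (15), (16)]. This makes the game convex, and it changes the outcome. Take one user of rate λ and d idle nodes of capacity D ≥ 2λ. With all nodes charged, it spreads evenly and pays more than d/D. If only used nodes were charged, it could pay at most 2/D.

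In this paper we let the users choose which queues they enter, and ask whether they still reach an equilibrium. The first three contributions below assume node-independent prices and links that add no delay or constraint.

- We give a best-response potential for arbitrary capacities, rates and access sets (Theorem 1). It also covers populations that mix the sum of delays with the largest delay or the expected maximum of independent exponential delays. For the sum, we derive a sparse, near-optimal equilibrium and an optimistic Stackelberg equilibrium.
- For the sum of delays, we prove that ε-improving best responses terminate in polynomially many moves under every schedule (Theorem 2).
- We show that, among smooth, strictly convex delays falling from infinity to zero, exactly the power laws have a separable best-response potential (Theorem 3).
- With M/M/1 links and arbitrary fixed routes, we construct for every α an instance of size polynomial in α with no α-approximate equilibrium (Theorem 4).

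Section II reviews earlier work, Section III explains the idea, and Section IV defines the game. Section V proves existence and Section VI analyzes the dynamics. Section VII treats other delays and link latency. Section VIII concludes.

## II. Related Work

Splittable routing games usually weight each delay by the user's own flow [2], and existence follows from convexity [3]. Recent work on their structure and computation stays in that convex setting [4]. Our costs are neither continuous nor quasiconvex.

The closest existence result is by Banner and Orda [5], whose users split their flow and pay the *largest* delay among the links they use. Their theorem holds in general networks. For unsplittable jobs on parallel machines, equilibria follow from a lexicographic potential [6], and can be computed in polynomial time on restricted identical links [7]. In these models, a profitable move reduces the largest delay that the mover meets. In ours, a user may profit by abandoning a node and raising the largest delay in the system, so this monotonicity is lost.

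Harks and Klimm [8] study unweighted ("uniform") costs with variable demands, where a user places its whole demand on every chosen resource. Characterizations of the cost functions that guarantee equilibria or potentials are known for unsplittable weighted games [9], [10], and they motivate Theorem 3. For those games, Christodoulou et al. [11] prove unbounded lower bounds on the factor of approximate equilibria. Theorem 4 obtains such a bound with M/M/1 delays alone, although users may split.

We borrow the notion of a best-response potential from Voorneveld [12], and ε-dynamics from Chien and Sinclair [13]. The sum of the logarithms of the spare capacities is, up to sign, the Beckmann potential of M/M/1 queues [14]. Logarithmic potentials also govern water-filling games [15]. To our knowledge, the correction for the number of used nodes is new, and no existence theorem was known for the game below.

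## III. Approach Overview

Consider a user on one node with spare capacity s, and a second node with spare capacity a. An optimal split leaves (s+a)/2 on each node and costs 4/(s+a), compared with 1/s. The user is thus indifferent exactly when a = 3s. At that point, splitting turns the product 3s² of spare capacities into 4s².

The ratio 4/3 does not depend on s or on the user's rate. A fixed factor 3/4 for using two nodes therefore makes the product change in the direction that the user prefers. The same happens for the step from m to m+1 nodes. We show that these local comparisons determine the best response.

## IV. System Model and Game Formulation

### A. Nodes and Requests

The leader has opened a set V of M nodes with capacities D_v > 0. Each of N users k has a rate λ^k > 0 and an access set A^k ⊆ V. A strategy is a vector x^k ≥ 0, supported in A^k, whose entries sum to λ^k. Its positive entries are called *pieces*. Let T^k be its support and m^k = |T^k|. The *slack* of node v is

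$$s_v=D_v-\sum_k x^{kv}.$$

A profile is *feasible* if all slacks are positive. We assume that a feasible profile exists, and allow only feasible deviations.

### B. Follower Game

User k minimizes the *sum cost*

$$U^k=\sum_{v\in T^k}\frac1{s_v}.\tag{1}$$

We assume that each user faces the same unit price at all nodes, so that its payment is constant and can be omitted. This is the case in the experiments of [1], where the leader sets all prices to a common upper bound. Until Section VII-B, links add no delay or constraint. A feasible profile is an *α-equilibrium* if no user can divide its cost by more than α. An *equilibrium* is a pure Nash equilibrium, the case α = 1.

More generally, call a cost *regular* if it depends only on the slacks of the used nodes and there is a convex sequence G, with G(0) = 0 < G(1), such that

$$U^k\ \ge\ \frac{G(m^k)}{\sum_{v\in T^k}s_v},\quad\text{with equality iff these slacks are equal.}\tag{2}$$

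The following costs are regular.

- The cost (Σ s_v^{−ν})^{1/ν}, for ν > 0, has G(m) = m^{1+1/ν} by the power mean inequality. The sum cost has G(m) = m².
- The largest delay has G(m) = m.
- The expected maximum of independent exponential delays with rates s_v has G(m) = mH_m, where H_m is the harmonic number. Indeed, it is a symmetric norm of (1/s_v), and hence at least H_m times the mean of the 1/s_v.

## V. Game Analysis

### A. The Follower Game

For a regular cost, put g_j = G(j) − G(j−1) and h(j) = G(j)/j. Both are positive and nondecreasing, and τ_j := g_{j+1}/h(j) ≥ 1. Define

$$\kappa(m)=\frac{g_1\cdots g_m}{h(m)^m},\qquad \Phi(x)=\prod_{v\in V}s_v\,\prod_k\kappa^k(m^k),\tag{3}$$

where κ^k is computed from the cost of user k. For the sum cost, κ(m) = (2m−1)!!/m^m.

**Theorem 1.** *Suppose every user has a regular cost. At every feasible profile, the best responses of a user are exactly the strategies that maximize Φ given the others' strategies. Moreover, Φ has a feasible maximizer, and every maximizer is an equilibrium.*

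We use the functions

$$F_j(t)=\frac1t\Big(\frac{j+t}{j+1}\Big)^{j+1},\qquad (\ln F_j)'(t)=\frac{j(t-1)}{t(j+t)}.\tag{4}$$

They satisfy F_j(1) = 1 and increase strictly on [1,∞). Since h(j+1) = h(j)(j+τ_j)/(j+1), we have

$$\kappa(j)/\kappa(j+1)=F_j(\tau_j)\ge1.\tag{5}$$

Thus κ is nonincreasing, with κ(1) = 1. Support sizes are lower semicontinuous, so Φ is upper semicontinuous on the compact set of profiles with nonnegative slacks. It is positive exactly at feasible profiles. Hence it has feasible maximizers, both globally and over the strategies of one user.

Fix a user, drop its index, and fix the others' strategies. Sort the residual capacities a_v = s_v + x^v of its accessible nodes as a_1 ≥ … ≥ a_d > 0. Put

$$S_j=a_1+\dots+a_j-\lambda,\qquad \sigma_j=S_j/j.$$

The inequality a_j > σ_j is equivalent to Σ_{i≤j}(a_i − a_j) < λ. It therefore holds exactly for j ≤ r, for some r ≥ 1. From (j+1)σ_{j+1} = jσ_j + a_{j+1} we get σ_r ≥ σ_{r+1} ≥ … ≥ σ_d > 0.

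So J = {j ≤ r : S_j > 0} is an interval containing r. For j ∈ J, the *level strategy* y_j sends a_i − σ_j to each node i ≤ j, with ties in the sorting broken arbitrarily. Its cost is c_j = G(j)/S_j.

**Lemma 1.** *Every best response is a level strategy, and so is every maximizer of Φ over the user's strategies. The optimal cost c\* satisfies*

$$1/c^*=\max_{1\le j\le d}S_j/G(j).\tag{6}$$

*Proof.* By (2), a feasible strategy on j nodes costs at least G(j)/S_j. Equality requires equal slacks on j nodes of largest residual capacity, which means that j ∈ J and the strategy is level. For j > r, we have G(j)/S_j = h(j)/σ_j ≥ c_r. This proves the claims about costs.

Consider a maximizer of Φ. Suppose it sends x > 0 to v and nothing to a node u with a_u > a_v. Moving this piece to u raises Φ, because (a_u − x)a_v > (a_v − x)a_u. If two used nodes have different slacks, a small transfer raises Φ. The maximizer is therefore level. ∎

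**Lemma 2.** *If j, j+1 ∈ J, then t_j := a_{j+1}/σ_j > 1 and*

$$\frac{c_j}{c_{j+1}}=\frac{j+t_j}{j+\tau_j},\qquad \frac{\Phi(y_{j+1})}{\Phi(y_j)}=\frac{F_j(t_j)}{F_j(\tau_j)}.\tag{7}$$

*As j increases, t_j − τ_j is first positive, then zero, then negative. Any of these phases may be empty.*

*Proof.* The inequality a_{j+1} > σ_{j+1} gives t_j > 1. We have S_{j+1} = σ_j(j+t_j) and G(j+1) = h(j)(j+τ_j), which gives the first identity. The product of the slacks changes by the factor σ_{j+1}^{j+1}/(σ_j^j a_{j+1}) = F_j(t_j). With (5), this gives the second.

The sign of t_j − τ_j is that of a_{j+1}/g_{j+1} − 1/c_j. The number

$$\frac1{c_{j+1}}=\frac{S_j+a_{j+1}}{G(j)+g_{j+1}}$$

lies between 1/c_j and a_{j+1}/g_{j+1}. Hence a_{j+1}/g_{j+1} ≤ 1/c_j implies

$$a_{j+2}/g_{j+2}\le a_{j+1}/g_{j+1}\le 1/c_{j+1}.$$

The last inequality is strict if the hypothesis is strict. ∎

*Proof of Theorem 1.* By (4) and (7), the sequences 1/c_j and Φ(y_j) rise, stay constant and fall at the same indices. By Lemma 2 they do so in that order, so they have the same maximizers. Lemma 1 gives the first claim. At a global maximizer of Φ, every user therefore plays a best response. ∎

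### B. The Stackelberg Game

In this subsection and in Section VI, all users have the sum cost. Then τ_j = 2 + 1/j, and

$$\ln F_j(\tau_j)=\ln\frac{(j+1)^{j+1}}{j^j(2j+1)}=\ln\frac e2+\int_0^{1/2}\ln\Big(1-\frac{u^2}{(j+1/2)^2}\Big)du.$$

The integral is negative and increases with j, so

$$4/3\le F_j(\tau_j)<e/2.\tag{8}$$

If y_m is a best response and m < d, then (6) gives S_{m+1}/(m+1)² ≤ S_m/m². Hence a_{m+1} ≤ (2+1/m)σ_m. So, at a best response,

$$s_u\le 3s_v\quad\text{for every used }v\text{ and every accessible }u.\tag{9}$$

**Corollary 1.1.** *Some equilibrium has at most N+M−1 pieces in total and a geometric mean node delay, taken over V, within a factor e/2 of the minimum over feasible profiles.*

*Proof.* View the pieces as edges between users and nodes. Around a cycle, we can alternately add and subtract traffic until a piece vanishes. This preserves the slacks and, by (8), raises Φ. A maximizer x\* of Φ is thus a forest, with at most N+M−1 edges.

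The same operation turns any feasible profile into a forest x with the same slacks. There Σ_k(m^k − 1) ≤ M−1. By (5) and (8),

$$\prod_v s_v(x^*)\ge\Phi(x^*)\ge\Phi(x)\ge(2/e)^{M-1}\prod_v s_v(x).\qquad∎$$

**Corollary 1.2.** *Suppose the leader chooses among finitely many plans, each with a feasible profile, and its profit under each plan is continuous in x. Then an optimistic Stackelberg equilibrium exists, that is, a plan and a follower equilibrium that jointly maximize the profit.*

*Proof.* It suffices to show that the nonempty set of equilibria of each plan is compact. Fix a feasible profile x° with minimum slack s°, an equilibrium x, and a node v. Draw an arc u → u′ whenever some user uses u in x and has access to u′. Let Q be the set of nodes reachable from v, including v. By (9), all slacks in Q are at most 3^{M−1}s_v.

Every user that loads Q in x has its whole access set in Q. So Q carries at least as much load in x° as in x, and its total slack in x is at least |Q|s°. Thus s_v ≥ 3^{1−M}s°, and limits of equilibria are feasible. These limits are equilibria, because (1) is lower semicontinuous and the optimal cost (6) is continuous. ∎

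## VI. Followers' Best Response Dynamics

### A. The Algorithm

**Algorithm 1** *(ε-dynamics, 0 < ε ≤ 1)*

1. Start from any feasible profile.
2. While some user's cost exceeds 1+ε times its optimal cost (6), let any one such user switch to a best response.

A user needs only the slacks of its own accessible nodes. Let s° be the minimum initial slack, and let s̄ be the mean slack, which is the same in all profiles.

**Theorem 2.** *With sum costs, Algorithm 1 reaches a (1+ε)-equilibrium, under every schedule, after at most*

$$(N+1)\big(1+160R/\varepsilon^2\big)\ \text{moves},\qquad R=M\ln(\bar s/s^\circ)+NM.$$

*For rational data, a (1+ε)-equilibrium can be computed in time polynomial in the input length and 1/ε.*

### B. Complexity Analysis

A very small user can improve its cost greatly while barely changing Φ, so we cannot bound the progress of each move uniformly. Put ℓ = ln(1+ε) ∈ [ε/2, 1]. Call a move a *hop* if the old and new strategies each use one node. Its *size* is u = λ/s, where s is the slack of the old node before the move.

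**Lemma 3.** *A hop raises ln Φ by at least ℓ·min(u,1)/4. Every other move raises it by at least ℓ²/40.*

*Proof.* After a hop, the new node has slack s′ ≥ e^ℓ s. The gain is

$$\ln\frac{1+u}{1+\lambda/s'}\ \ge\ \ln\frac{1+u}{1+ue^{-\ell}}\ \ge\ \frac{u(1-e^{-\ell})}{1+u}\ \ge\ \frac{\ell\min(u,1)}4.$$

Now consider another move, from a strategy x with support T, size n = |T| and cost U, to y_m. Write P = ln Φ(x) and P_j = ln Φ(y_j). By Theorem 1, P_m is the largest of the P_j.

Suppose first that n > r. The strategy y_r leaves slack σ_r on its support and at most σ_r on the other accessible nodes. It therefore maximizes the concave function Σ ln s_v over all the user's strategies. By (5) and (8), P_r − P ≥ ln(4/3), which suffices.

Otherwise n ∈ J. Put σ = σ_n and ψ(t) = t − 1 − ln t ≥ 0, and let T′ be the support of y_n. Total slack is conserved, so, with s denoting the slacks under x,

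$$P_n-P=\sum_{v\in T}\psi(s_v/\sigma)+\sum_{w\in T'\setminus T}\psi(a_w/\sigma)-\sum_{v\in T\setminus T'}\psi(a_v/\sigma).$$

Pair each v ∈ T∖T′ with a distinct w ∈ T′∖T, and note that a_w ≥ a_n ≥ a_v and a_n > σ. If a_v ≥ σ, then ψ(a_w/σ) ≥ ψ(a_v/σ). If a_v < σ, then ψ(s_v/σ) ≥ ψ(a_v/σ). Hence

$$P_n-P\ \ge\ \sum_{v\in T}\min\{\psi(s_v/\sigma),\ \psi(a_n/\sigma)\}\ \ge\ 0.\tag{10}$$

Three cases remain.

*Case 1: a_n ≤ 5σ/4.* Here n ≥ 2. Indeed, n = 1 would force m ≥ 2, and Lemma 2 would give a_1 ≥ a_2 ≥ 3σ. Now S_{n−1} = nσ − a_n > 0, so n−1 ∈ J, and

$$t_{n-1}=\frac{(n-1)a_n}{n\sigma-a_n}\le\frac53,\qquad \tau_{n-1}>2.$$

On [5/3, 2], the derivative in (4) is at least 2/15. Thus P_{n−1} − P_n ≥ 2/45.

*Case 2: a_n > 5σ/4 and U ≥ e^{ℓ/2}c_n.* Since c_n = n/σ, some v ∈ T has s_v ≤ e^{−ℓ/2}σ. We have ψ(e^{−ℓ/2}) ≥ ℓ²/12 and ψ(5/4) > 1/40, so (10) gives the claim.

*Case 3: U < e^{ℓ/2}c_n.* Then c_n > e^{ℓ/2}c_m. As a function of ln(j+t), the function ln F_j(t) has derivative j(t−1)/t and is therefore convex. Every chord between t = τ_j and another t ≥ 1 thus has slope at least that of the chord from t = 1. This slope is

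$$\frac{\ln F_j(\tau_j)}{\ln(1+1/j)}\ge\frac{\ln(4/3)}{\ln2}>\frac13.$$

By Lemma 2, no step from n towards m increases the cost. Summing (7) over these steps gives P_m − P_n ≥ ln(c_n/c_m)/3 ≥ ℓ/6. ∎

*Proof of Theorem 2.* We claim that any N+1 consecutive moves gain at least ℓ²/40 in total. By Lemma 3, we may assume that all of them are hops. Some user, of rate λ, moves twice. Take two consecutive moves of this user, and let Θ be the total size of the hops between them. A hop of size u changes each slack by a factor between (1+u)^{−1} and 1+u. So each slack changes by a factor between e^{−Θ} and e^Θ.

After its first move, the user is at a best response on one node, of slack σ. Every other accessible node w then satisfies s_w − λ ≤ σ and, by (9), s_w ≤ 3σ. Its second move leaves a node of slack at least e^{−Θ}σ. After that move, its new node has slack at most

$$e^\Theta s_w-\lambda\le\sigma+3(e^\Theta-1)\sigma\le e^{3\Theta}\sigma.$$

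Therefore ℓ ≤ 4Θ, and the intermediate hops gain at least ℓ²/16. This proves the claim.

We always have ln Φ ≤ M ln s̄. By (8), initially ln Φ ≥ M ln s° − NM. The bound on the number of moves follows.

For rational data, obtain the starting profile by maximizing the minimum slack with a linear program. Then R is polynomial in the input length. A best response is found by sorting, and each move multiplies a common denominator of the data and the profile by at most M. ∎

## VII. Other Delays and Link Latency

### A. Delay Functions

Let φ be a smooth bijection of (0,∞) with φ′ < 0 < φ″, and let each user pay Σ_{v∈T^k} φ(s_v). Say that φ has a *separable potential* if there are a smooth f and a function γ with the following property. In every instance, the best responses of each user are exactly the maximizers of

$$\sum_v f(s_v)+\sum_k\gamma(m^k,\lambda^k)$$

over its feasible strategies.

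**Theorem 3.** *Such a φ has a separable potential if and only if φ(s) = cs^{−ν} for some c, ν > 0.*

*Proof.* For a power law, apply Theorem 1 to (Σ s_v^{−ν})^{1/ν}, and take f = ln and γ = ln κ. We prove the converse in three steps.

*Step 1: indifference.* Put W(z) = φ^{−1}(1/z), X = (zW)′ and Y = (z f(W))′. Then X ≥ W > 0, so X → ∞ as z → ∞. Also X′(z) = (φ^{−1})″(1/z)/z³ > 0.

For m ≥ 1 and c > 0, let

$$\sigma=W(m/c),\qquad \sigma'=W((m+1)/c),\qquad a=(m+1)\sigma'-m\sigma>\sigma'.$$

Give one user m nodes of capacity σ + λ/m and one node of capacity a. For large λ, it must use all of the first m nodes. By convexity, its best strategy without the last node leaves slacks σ. Its best strategy with that node leaves slacks σ′. Both cost c, so both maximize the potential:

$$(m+1)f(\sigma')-mf(\sigma)-f(a)=\gamma(m,\lambda)-\gamma(m+1,\lambda).$$

A single large λ serves any two values of c. The left side is therefore independent of c.

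Put z = (m+½)/c and δ = 1/(2m+1), and let ξ be uniform on [−δ,δ]. The left side equals E Y(z+zξ) − f(E X(z+zξ)). Letting m → ∞ shows that Y − f∘X is constant. Hence, with Z = X(z+zξ), the gap

$$\Gamma=\mathbb E f(Z)-f(\mathbb E Z)$$

is independent of z for each δ = 1/(2m+1).

*Step 2: expansion.* Write b_i = z^i X^{(i)}(z)/i! and f_i = f^{(i)}(X(z)). Then EZ = X + b_2δ²/3 + O(δ⁴). Up to O(δ⁵), the second, third and fourth central moments of Z are

$$\frac{b_1^2\delta^2}3+\Big(\frac{2b_1b_3}5+\frac{4b_2^2}{45}\Big)\delta^4,\qquad \frac{4b_1^2b_2\delta^4}{15},\qquad \frac{b_1^4\delta^4}5.$$

Taylor's formula gives

$$\Gamma=\frac{f_2b_1^2}{6}\delta^2+\Big[f_2\Big(\frac{b_1b_3}5+\frac{2b_2^2}{45}\Big)+\frac{f_3b_1^2b_2}{10}+\frac{f_4b_1^4}{120}\Big]\delta^4+O(\delta^5).$$

Both coefficients must be independent of z. In particular, f_2 = θ/b_1² for a constant θ.

If θ = 0, then f is affine on a half-line. A user forced to split between two equal nodes, leaving large slacks, has a unique best response. The potential would be constant near that response, a contradiction. So θ ≠ 0.

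*Step 3: the differential equation.* Let a dot denote z·d/dz. Then b_1 = Ẋ > 0, and we put p = ḃ_1/b_1. Differentiation gives

$$b_2=\frac{b_1(p-1)}2,\quad b_3=\frac{b_1(\dot p+p^2-3p+2)}6,\quad f_3=-\frac{2\theta p}{b_1^3},\quad f_4=\frac{\theta(6p^2-2\dot p)}{b_1^4}.$$

The coefficient of δ⁴ becomes θ(3ṗ − p² − 4p + 14)/180. Thus 3ṗ = (p+2)² + C for a constant C, for all real values of ln z.

A solution of this equation on the whole line is either constant or decreases to a limit below −2. A negative limit or negative constant would make X bounded as z → ∞. The constant 0 would make X negative near zero. So p is a positive constant, and X = c_1z^p + c_0.

Integrating gives W = c_1z^p/(p+1) + c_0. Since W(0+) = 0, we have c_0 = 0, and φ is a power law. ∎

### B. Link Latency

We now restore the links of [1]. Each pair (k,v) with v ∈ A^k has a fixed simple route from the ingress of k to v. Each link is an M/M/1 queue whose slack must be positive. A user pays (1), plus the delay of every link on its used routes, counted once.

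**Theorem 4.** *For every integer α ≥ 1, there is such an instance, of size polynomial in α, that has a feasible profile but no α-equilibrium.*

The construction has one main user, which prefers to concentrate its traffic, and many *chasers*, which congest the routes on which it concentrates.

*Proof.* We first allow weighted queues, of delay weight/slack, and treat routes as sets of queues. We also allow an extra cost between 0 and 1 for each user. Put

$$n=3\alpha,\quad \mu=6\alpha,\quad L=63\alpha^3,\quad b=\mu L,\quad t=18\alpha Lb,\quad \eta=\frac1{Lt}.$$

The main user has rate t and routes (j,i), for groups j ∈ [n] and indices i ∈ [t]. Let x_{ji} be its pieces, and put z_j = Σ_i x_{ji}/t, so that Σ_j z_j = 1. Each group has t/b chasers of rate μ, whose total rate is t/L. Each chaser has an *attack* route and a *rest* route. The queues are as follows.

| Queue | Capacity | Weight | Routes through it |
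|---|---|---|---|
| Gate (j,i,i′), for i, i′ ∈ [t] | 1+η | η/(nt²) | (j,i), and all (j′,i′) with j′ ≠ j |
| Target (j,i) | μ+3 | 1 | (j,i), and one attack route of group j |
| Sensor j | t(1+2/L) | tb/n | all main routes outside group j, and all attack routes of group j |
| One rest queue per chaser | 2μ | 6μαb | that chaser's rest route |

Each attack route contains b targets. Sending 1 on every route of one group is feasible for the main user, whatever the chasers do. So a feasible profile exists. Suppose some feasible profile is an α-equilibrium.

*Gates.* Averaging the constraints of the gates (j,i,i′) over i′ gives x_{ji} < z_j + η < 2. If group j has an unused route, then tz_j < (t−1)(z_j+η), so z_j < 1/L. Thus z_j ≥ 1/L implies that all t routes of group j are used.

*Chasers.* Whatever the chasers do, every target has slack above 1, and sensor j has slack between t(z_j+1/L) and t(z_j+2/L). A used rest queue costs between 3αb and 6αb.

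- If z_j ≥ 1/n, attacking with all traffic costs at most 2b+1 < 3b. Any use of the rest route costs more than α times as much. So all chasers of group j only attack.
- If z_j < 1/L, any use of the sensor costs more than bL/(3n) = 7α²b. Resting with all traffic costs at most 6αb+1. So all chasers of group j only rest.

*Main user.* Let U be its cost. Some group has z_j ≥ 1/n. All t targets of this group are used and have slack below 3, so U ≥ t/3.

Consider the deviation that sends 1 on every route of a single group. The gates cost 1 in total, and each of the n−1 sensors costs at most bL/n. Including the extra cost, the sum is at most bL = t/(18α) ≤ U/(6α). We now choose the group so that its targets cost at most U/(2α).

If some z_j < 1/L, choose that group. Its chasers rest, so its targets cost t/(μ+2) < U/(2α).

Otherwise, the main user currently uses all its routes. Let ρ_{ji} ≥ 3 be the capacity of target (j,i) minus the chaser's load. Then U ≥ Σ_{j,i} 1/ρ_{ji}, so some group satisfies

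$$\sum_i\frac1{\rho_{ji}-1}\le\frac{3U}{2n}=\frac U{2\alpha}.$$

In both cases, the deviation costs at most 2U/(3α). This is a contradiction.

*Realization as a network.* Multiply all weights by Q = nLt³, which makes them integers. Replace a queue of weight w by a chain of w links whose bandwidth is the capacity of that queue. Order the chains. Each route visits its chains in this order, along private connecting paths, and ends at a private computing node.

Give the connecting links and computing nodes capacities so large that any user's total delay on them is at most Q. After rescaling, this is the permitted extra cost. All routes are simple, and the size is polynomial in α. ∎

## VIII. Conclusion

Letting users choose their queues destroys the convexity of the follower game of [1]. With node-independent prices and no link effects, the game still has a potential, pure equilibria and fast approximate dynamics. Within the class of Theorem 3, a separable potential exists only for power-law delays. With link latency and arbitrary routes, no constant-factor equilibrium is guaranteed.

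Several questions remain open. We do not know whether an exact equilibrium can be computed in polynomial time. Theorem 3 rules out separable potentials for other delays, but does not rule out equilibria. Node-dependent prices are not covered, and the routes in Theorem 4 do not form trees.
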